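# When is the entrywise median of local Hessians positive definite?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust one-step estimator of Wang, Zhu and Zhu (2023) inverts a $p\times p$ matrix built by applying a variance reduced median to each entry of $m$ local Hessians, each computed from $n$ observations. This paper determines when that matrix stops being positive definite, as $m$, $n$ and $p$ grow polynomially in $N=mn$.

For a well-conditioned Hessian with nondegenerate sub-exponential entries, evaluated at a fixed parameter, and for $\sqrt n\ll p\le N^{-\delta}\min(\sqrt N,n)$, we find the critical fraction of Byzantine machines with its exact constant. It has order $\sqrt n/p$, although each entry tolerates any fraction below one half.

For least squares with i.i.d. symmetric sub-Gaussian covariates of bounded density, we also find the spectrum when no machine is faulty. If $p/N\to\gamma>0$, the limit is the free convolution of the Marchenko–Pastur law with a semicircle law, and both extreme eigenvalues converge to its edges. Positive definiteness is lost at $\gamma\approx0.195$ for the median. This threshold tends to about $0.495$ as the number of quantile levels grows, against $1$ for the pooled Hessian.

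*Keywords:* Distributed inference; Byzantine-robustness; breakdown point; median-of-means; random kernel matrices.

## 1 Introduction

When data are spread over many machines, communication is expensive and some reports may be corrupted. A Newton step addresses the first difficulty, since one round of gradients and Hessians can make a rough estimator efficient (Huang and Huo, 2019). Coordinatewise medians address the second (Yin et al., 2018). Tu et al. (2021) raised the efficiency of the median from $2/\pi$ to nearly $3/\pi$ with a correction based on $K$ quantile levels.

Wang, Zhu and Zhu (2023) combine these ideas in the Robust One-Step Estimator (ROSE). Given an initial value $\theta$, it returns
$$\theta-M^{-1}\hat{\mathbf g},\tag{1}$$
where every entry of the gradient $\hat{\mathbf g}$ and of the Hessian $M$ is a Variance Reduced Median Of Local (VRMOL) estimator. Their Lemma 4 bounds the spectral error of $M$ by $O_p(\alpha p/\sqrt n+p/\sqrt N)$, where $\alpha$ is the Byzantine fraction. It assumes $p^2=o(n)$. The algorithm makes sense well beyond this range, and most of their simulations have $p^2>n$. An average of positive definite matrices is positive definite, but an entrywise median need not be. We ask when the matrix in (1) can safely be inverted.

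That entrywise robust estimators can be indefinite has long been known (Devlin et al., 1975). Their high-dimensional theory is mostly in the maximum norm (Avella-Medina et al., 2018; Ke et al., 2019). The closest spectral results concern matrices whose entries are a fixed function of one inner product. Cheng and Singer (2013) and Do and Vu (2013) found the limiting spectrum. Fan and Montanari (2019) identified it as a free convolution, and proved convergence of the norm for Gaussian data and odd $C^1$ kernels. Kogan et al. (2024) treated polynomial scalings, and Kaushik et al. (2025) gave general norm bounds.

These limit theorems do not apply to $M$. Its entries are nonsmooth functions of a growing number of inner products and estimated variances. Moreover, we need the smallest eigenvalue, which the norm does not determine.

### 1.1 Our contributions

First, under moment and conditioning assumptions on the Hessian at a fixed parameter, we find the critical Byzantine fraction in the range of $p$ given in the abstract (Theorem 1). Below it, every attack leaves $M$ positive definite. Above it, some attack makes $M$ indefinite, and the Newton step can be made to diverge.

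Second, for least squares with independent symmetric covariates (Assumption 3), we find the limiting spectrum and both extreme eigenvalues of the unattacked matrix (Theorem 2). This gives a sharp dimension threshold and extends the range of Theorem 1. The proof compares extreme eigenvalues by replacing one row at a time (Lemma 5), and needs no smoothness of the kernel.

Third, in that model with $m\le n$, $p=o(N)$ and $N^\delta/m\le\alpha=o(1)$, the worst-case spectral error has exact order $\alpha p/\sqrt n+\sqrt{p/N}$ (Theorem 3). There, the first term of the earlier bound is sharp and the second is too large by a factor $\sqrt p$.

Section 2 defines $M$ and describes a single entry. Section 3 states the main results, Section 4 discusses their limits, and Section 5 lists the assumptions. The proofs are in the Supplementary Material after the references.

### 1.2 Notations

We write $|v|$ for the Euclidean norm, $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm and $\|\cdot\|_s$ for the $L^s$ norm of a random variable. The variable $G$ is standard normal, with density $\phi$ and distribution $\Phi$. Positive constants $c,C$ may change between lines.

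A sequence is *negligible* if it is $O(N^{-L})$ for every $L$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $U\prec a$ if $|U|\le N^\epsilon a$ w.o.p. for every $\epsilon>0$.

A random variable $U$ is *small* if there is $c>0$ such that $\|U\|_s\le C_sN^{-c}$ for every $s$. Smallness is preserved by conditional expectations and by maxima over polynomially many uniformly small variables.

## 2 The aggregated Hessian matrix

### 2.1 Definition

There are $N$ i.i.d. observations, and machine $j$ holds the $n$ of them indexed by $\mathcal I_j$. For a loss $f$, let $H=\mathbb E\nabla^2f(X,\theta)$, and let $\sigma_{kl}^2$ be the variance of the $(k,l)$ entry of $\nabla^2f(X,\theta)$.

Fix $K\ge1$ and put
$$\Delta_a=\Phi^{-1}\Big(\frac a{K+1}\Big),\qquad c_K=\sum_{a=1}^K\phi(\Delta_a),\qquad \psi(z)=\frac1{2c_K}\sum_{a=1}^K\operatorname{sign}(z-\Delta_a).$$
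Then $\psi$ is odd and $\mathbb E\,G\psi(G)=1$. The results involve the constants
$$g_K=\sup|\psi|=\frac K{2c_K},\qquad D_K=\mathbb E\psi(G)^2=\frac{K(K+2)}{12c_K^2},\qquad \tau=D_K-1>0 .$$
Here $g_K$ is the gross-error sensitivity (Hampel, 1974), and $1/D_K$ is the efficiency.

For the entry $(k,l)$, machine $j$ reports the sample mean $h_j$ and the sample variance $V_j$ of that entry over $\mathcal I_j$. With $\hat h=\operatorname{med}_jh_j$ and $\hat\sigma^2=\operatorname{med}_jV_j$, set
$$M_{kl}=\hat h+\frac{\hat\sigma}{m\sqrt n}\sum_{j=1}^m\psi\Big(\frac{\sqrt n(h_j-\hat h)}{\hat\sigma}\Big).\tag{2}$$
For even $m$, the median is the midpoint of the two central values. For $K=1$ we take $M_{kl}=\hat h$, which agrees with (2) when the reports are distinct.

A set $\mathcal B$ of $\alpha m$ machines is Byzantine. An *attack* replaces their reports by arbitrary symmetric matrices of means and variances, which may depend on all the data. We write $M^\circ$ for the value of $M$ when every machine is truthful.

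**Remark 1.** Formula (2) is the Hessian estimator in Algorithm 2 of Wang et al. (2023), except that a report lying exactly on a threshold is counted half on each side. Under Assumption 3, the two truthful versions agree almost surely unless $K$ and $m$ are both odd. In that case their formula subtracts $\hat\sigma/(2c_Km\sqrt n)$ from each entry. This perturbation has norm of order $p/(m\sqrt n)$, so the convention matters when $p\asymp N$.

### 2.2 The behaviour of a single entry

Let $Z_j=\sqrt n(h_j-H_{kl})/\sigma_{kl}$ be the standardized truthful reports. The first lemma is a Bahadur representation of the kind used by Tu et al. (2021).

**Lemma 1.** *Under Assumptions 1 and 2, $M^\circ_{kl}-H_{kl}\prec N^{-1/2}+n^{-1}$ uniformly in $k,l$. Under Assumptions 1 and 3, for $k\ne l$,*
$$\sqrt N M_{kl}^\circ-m^{-1/2}\sum_{j=1}^m\psi(Z_j)\quad\text{is small.}$$

The second lemma describes an attack, even when its effect is far below the sampling error of the entry.

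**Lemma 2.** *Under Assumptions 1, 2 and 4, w.o.p. and uniformly over entries and attacks,*
$$M_{kl}-M^\circ_{kl}=\frac{\sigma_{kl}}{\sqrt n}\Big\{\frac1m\sum_{j\in\mathcal B}\psi_j+o(\alpha)\Big\},\qquad|\psi_j|\le g_K .$$
*Here $\psi_j=g_K$ if machine $j$ reports a sufficiently large positive value for this entry, and $\psi_j=-g_K$ if it reports a sufficiently large negative one.*

## 3 Theoretical results for the aggregated Hessian

### 3.1 The critical Byzantine fraction

Define
$$\alpha^*=\frac{\sqrt n}{g_K}\,\min_{v\ne0}\frac{v^\top Hv}{\sum_{k,l}\sigma_{kl}|v_k||v_l|}.\tag{3}$$
The minimum is the radius of positive definiteness of an interval matrix (see Rohn, 1994). Under Assumption 2, $\alpha^*\asymp\sqrt n/p$. Under Assumption 3, $\alpha^*\sim\sqrt n/(g_Kp)$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $\mathcal B$ is nonrandom, $p/\sqrt n\to\infty$, and either*

1. *$p\le N^{-\delta}\min(\sqrt N,n)$, or*
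2. *Assumption 3 holds and $p\le N^{-\delta}\sqrt n\,\min(m,n)$.*

*If $\alpha/\alpha^*\to\kappa\in(0,\infty)$, then*
$$\inf_{\rm attacks}\lambda_{\min}(H^{-1/2}MH^{-1/2})\xrightarrow{\ \mathbb P\ }1-\kappa .$$

**Corollary 1.** *In case 1 of Theorem 1, suppose the coordinates of $\nabla f(X,\theta)$ satisfy the variance and tail conditions of Assumption 2 and are aggregated by (2). If $\kappa<1$, then $\sup_{\rm attacks}\|M^{-1}\|=O_p(1)$. If $\kappa>1$, the supremum of $|M^{-1}\hat{\mathbf g}|$ over attacks that leave $M$ invertible tends to infinity in probability.*

**Remark 2.** For least squares, $M$ does not depend on $\theta$, so Theorem 1 also covers a data-dependent initial value. If in addition $K=1$ and $\kappa>1$, then with probability tending to one the step (1) is unbounded from every initial value at which the local gradients have no ties.

Indeed, the median is continuous in the reports. The attacker can therefore move $M$ through positive definite matrices to a singular one, with null vector $v$. The attainable gradients contain an open box, so one of them has $v^\top\hat{\mathbf g}\ne0$. Along the path, $\hat{\mathbf g}^\top M^{-1}\hat{\mathbf g}\ge(v^\top\hat{\mathbf g})^2/v^\top Mv\to\infty$.

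### 3.2 The spectrum without Byzantine machines

Let $A$ be $\sqrt{N/p}\,M^\circ$ with its diagonal set to zero. For $\gamma\ge0$, let $\nu_\gamma$ be the law with $R$-transform $z/(1-\sqrt\gamma z)+\tau z$. Its Cauchy transform is thus the inverse function of $1/z+z/(1-\sqrt\gamma z)+\tau z$. Put
$$e_\pm=\min\Big\{\frac1z+\frac z{1\mp\sqrt\gamma z}+\tau z:\ z>0,\ 1\mp\sqrt\gamma z>0\Big\}.$$

**Theorem 2.** *Suppose Assumptions 1 and 3 hold and $p/N\to\gamma\in[0,\infty)$. Then, in probability, the empirical spectral distribution of $A$ converges weakly to $\nu_\gamma$, and*
$$\lambda_{\max}(A)\to e_+,\qquad\lambda_{\min}(A)\to-e_- .$$

**Corollary 2.** *If $\gamma>0$ in Theorem 2, the limiting spectral law of $M^\circ$ is the free additive convolution of the Marchenko–Pastur law of ratio $\gamma$ and the semicircle law of variance $(D_K-1)\gamma$. Moreover,*
$$\lambda_{\min}(M^\circ)\xrightarrow{\ \mathbb P\ }\max_{u>0}\Big\{\frac1{1+u}-\frac\gamma u-\tau u\Big\}.$$
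*With probability tending to one, $M^\circ$ is positive definite if $\gamma<\gamma_K^*$ and indefinite if $\gamma>\gamma^*_K$, where*
$$\gamma_K^*=\max_{u>0}\Big\{\frac u{1+u}-(D_K-1)u^2\Big\}.$$

**Table 1.** The thresholds under Assumption 3. The last column gives their limits as $K\to\infty$.

| $K$ | 1 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|
| Efficiency $1/D_K$ | 0.637 | 0.856 | 0.906 | 0.938 | 0.955 |
| Critical $p/N$, equal to $\gamma_K^*$ | 0.195 | 0.338 | 0.399 | 0.455 | 0.495 |
| Critical $\alpha p/\sqrt n$, equal to $1/g_K$ | 0.798 | 0.690 | 0.650 | 0.613 | 0.564 |

**Remark 3.** When $0<\gamma<\gamma_K^*$, every local Hessian has rank $n=o(p)$, yet their entrywise aggregate is well conditioned. On the other hand, an efficiency loss below 5% removes half of the dimensions available to the pooled Hessian. In Table 1, more quantile levels allow a larger dimension but fewer Byzantine machines.

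**Remark 4.** Symmetry cannot be dropped from Theorem 2. Let the covariates be centered with third moment $\mu_3\ne0$, and otherwise as in Assumption 3. Take $K=1$ and $m\ge nN^\delta$. The one-term Edgeworth expansion and the Dvoretzky–Kiefer–Wolfowitz inequality show that w.o.p. every off-diagonal entry equals $-(\mu_3^2+o(1))/(6n)$. The all-ones vector then shows that $M^\circ$ is indefinite once $p\ge(6/\mu_3^2+\epsilon)n$.

### 3.3 Convergence rate

**Theorem 3.** *Suppose Assumptions 1 and 3 hold, $m\le n$ and $p/N\to0$. Put $\rho_0=2\sqrt{D_Kp/N}$ and $\rho_1=g_K\alpha p/\sqrt n$. Then $\|M^\circ-I\|=(1+o_p(1))\rho_0$. If Assumption 4 also holds, then*
$$(1-o_p(1))\max(\rho_0,\rho_1)\le\sup_{\rm attacks}\|M-I\|\le(1+o_p(1))(\rho_0+\rho_1).$$

## 4 Discussions

Under Assumption 3 and without attacks, entrywise aggregation costs only a constant factor in spectral error and in admissible dimension. Its weakness is that an attacker can align the errors of all $p^2$ entries in a rank-one pattern. This is a matrix counterpart of the $\sqrt p$ loss of the coordinatewise median (Chen, Gao and Ren, 2018). Because the matrix is inverted, the loss here becomes a breakdown.

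Several cases remain open. Theorem 2 does not cover correlated covariates, the weighted Hessians of generalized linear models, or bounded $m$. For nonquadratic losses, Theorem 1 requires a fixed initial value. Finally, Theorem 3 leaves a factor of at most two when $\rho_0\asymp\rho_1$.

## 5 Assumptions

Throughout, $\delta>0$ is an arbitrary fixed constant.

**Assumption 1.** (Growth) $K$ is fixed, $\min(m,n,p)\ge N^\delta$, and $p=O(N)$.

**Assumption 2.** (Hessian) The point $\theta$ is nonrandom. The eigenvalues of $H$ and all $\sigma_{kl}$ lie in $[1/C,C]$. The centered entries of $\nabla^2f(X,\theta)$ have sub-exponential norm at most $C$.

**Assumption 3.** (Independent symmetric covariates) The loss is half the squared error of a linear model, so $\nabla^2f=XX^\top$ for the covariate vector $X$. The coordinates of $X$ are i.i.d. from a fixed symmetric sub-Gaussian law with variance one and a bounded density.

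**Assumption 4.** (Byzantine machines) The set $\mathcal B$ is nonrandom and $\alpha\to0$. Either $\alpha\ge N^\delta(m^{-1}+n^{-1/2})$, or Assumption 3 holds and $\alpha\ge N^\delta(m^{-1}+n^{-1})$.

**Remark 5.** Assumption 3 implies Assumption 2, with $H=I$ and $\sigma_{kl}=1$ for $k\neq l$. The hypotheses of Theorem 1 imply Assumption 4, with a smaller $\delta$.

## Supplementary Material

### S.1 Proofs of Lemmas 1 and 2

Fix an entry. By equivariance, take $H_{kl}=0$ and $\sigma_{kl}=1$. Let $F$ be the law of $Z_1$ and $F_m$ the empirical law of the truthful $Z_j$. We use the same letters for their distribution functions, with $F_m(z)$ counting a point at $z$ with weight $1/2$. Put
$$\Psi(t,s)=\frac sm\sum_j\psi\Big(\frac{Z_j-t}s\Big)=\frac s{c_K}\sum_a\Big\{\frac12-F_m(t+s\Delta_a)\Big\}.$$
Then $\sqrt nM_{kl}^\circ=t_0+\Psi(t_0,s_0)$, where $t_0=\operatorname{med}Z_j$ and $s_0^2=\operatorname{med}V_j$. For $K=1$, formula (2) remains valid in the presence of ties if reports equal to the median get a suitable sign in $[-1,1]$. No estimate below depends on that choice.

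The Berry–Esseen and Rosenthal inequalities give
$$\sup|F-\Phi|=O(n^{-1/2}),\qquad V_j-1\prec n^{-1/2}.\tag{S1}$$
Bernstein's inequality and a union bound over a grid of quantiles give, uniformly over intervals $U$,
$$F_m(U)-F(U)\prec\{F(U)/m\}^{1/2}+1/m.\tag{S2}$$
Under Assumption 3, the densities of $X_1X_2$ and $X_1^2$ lie in $L^{3/2}$, so their characteristic functions lie in $L^3$. The local limit theorem (Petrov, 1975, Chapter VII) then gives
$$\sup|F'-\phi|=O(n^{-1/2}).\tag{S3}$$

*Proof of Lemma 1.* By (S1) and (S2), both $\sup|F_m-\Phi|$ and $t_0$ are $\prec m^{-1/2}+n^{-1/2}$. Since $\sum_a\{1/2-\Phi(s\Delta_a)\}=0$ for every $s$, the same bound holds for $\Psi(t_0,s_0)$. This proves the first claim.

In the second case $F$ is symmetric, so $t_0\prec m^{-1/2}$ and $\sum_a\{1/2-F(s_0\Delta_a)\}=0$. By (S3),
$$t_0+\frac{s_0}{c_K}\sum_a\{1/2-F(t_0+s_0\Delta_a)\}\prec m^{-1/2}(m^{-1/2}+n^{-1/2}).$$
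By (S2),
$$s_0(F_m-F)(t_0+s_0\Delta_a)-(F_m-F)(\Delta_a)\prec m^{-1/2}(m^{-1/4}+n^{-1/4}).$$
Hence $\sqrt NM_{kl}^\circ-\sqrt m\,\Psi(0,1)\prec m^{-1/4}+n^{-1/4}$. Also $\sqrt n|M^\circ_{kl}|\le\max|Z_j|+g_K\max V_j^{1/2}$, so the remainder has $L^s$ norm at most $C_sN^2$. It is therefore small. ∎

*Proof of Lemma 2.* By Assumption 4 and (S1)–(S3), w.o.p. and uniformly over intervals $U$ of length $O(\alpha)$, including single points,
$$F_m(U)=\Phi(U)+o(\alpha).\tag{S4}$$
Let $t,s$ be the median and the scale under attack. An attack moves an order statistic by at most $\alpha m$ ranks. Since $t_0=o(1)$, (S4) gives $t-t_0=O(\alpha)$.

We claim that $s-s_0=o(\alpha)$. If $\alpha\ge N^\delta n^{-1/2}$, this follows from (S1). Otherwise Assumption 3 holds, and $\sqrt n(V_j-1)$ is a normalized i.i.d. sum minus $Z_j^2/\sqrt n$. Its distribution function is thus within $N^\epsilon n^{-1/2}$ of that of a fixed nondegenerate centered normal law. The same rank argument gives $s-s_0\prec n^{-1/2}(\alpha+n^{-1/2})$, which proves the claim.

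Now (S4) gives
$$F_m(t+s\Delta_a)-F_m(t_0+s_0\Delta_a)=\phi(\Delta_a)(t-t_0)+o(\alpha).$$
Summing over $a$, we get $t+\Psi(t,s)=t_0+\Psi(t_0,s_0)+o(\alpha)$. If $\tilde Z_j$ denotes a Byzantine report, then
$$\sqrt nM_{kl}=t+\Psi(t,s)+\frac sm\sum_{j\in\mathcal B}\Big\{\psi\Big(\frac{\tilde Z_j-t}s\Big)-\psi\Big(\frac{Z_j-t}s\Big)\Big\}.$$
The truthful terms in the last sum total $o(\alpha m)$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality for the $\alpha m\ge N^\delta$ values in $\mathcal B$, because $(t,s)\to(0,1)$ and $\mathbb E\psi(G)=0$. Take $\psi_j=\psi((\tilde Z_j-t)/s)$ and apply a union bound over the entries. ∎

### S.2 The covariance of a row

Sections S.2–S.4 use Assumptions 1 and 3. Let $x_1,\dots,x_p\in\mathbb R^N$ be the columns of the design matrix, and let $x,y$ be two independent generic columns. Write $u=x\circ y$ for their entrywise product. For $k\ne l$,
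$$\sqrt p\,A_{kl}=\langle x_k,x_l\rangle/\sqrt N+r(x_k,x_l),\qquad r(x,y)=R(u).$$
The function $R$ is odd and symmetric in the machines. It depends on machine $j$ only through $\sum_{\mathcal I_j}u_i$ and $\sum_{\mathcal I_j}u_i^2$.

Put $\omega(z)=\psi(z)-z$ and $r_0=m^{-1/2}\sum_j\omega(Z_j)$. By Lemma 1, $r-r_0$ is small. Hence all moments of $r$ are bounded.

For a vector of signs $\chi$, expand
$$R(\chi\circ|u|)=\sum_{S\subset[N]}\hat R_S(|u|)\chi_S,\qquad \chi_S=\prod_{i\in S}\chi_i,$$
where here $|u|$ is taken entrywise. Put $W_S=\mathbb E\hat R_S^2$. We call $\sum_iW_{\{i\}}$ the *linear weight*, and use the same term for other functions of $u$.

**Lemma 3.** *We have $\mathbb E\omega(Z_1)^2=\tau+O(n^{-1/2})$, and the linear weight of $\omega(Z_1)$ is $O(n^{-1/3})$. The operator $(Tf)(x)=\mathbb E_yr(x,y)f(y)$ on $L^2$ satisfies $\|T\|^2\le CN^{-1-c}$.*

*Proof.* Write $Z=Z_1$. The nonuniform Berry–Esseen bound gives $\mathbb EZ\psi(Z)=1+O(n^{-1/2})$ and $\mathbb E\psi(Z)^2=D_K+O(n^{-1/2})$. This proves the first claim.

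Let $Z'=n^{-1/2}\sum_{\mathcal I_1}\chi_iu_i$, with independent signs of mean $t\in(0,1/2]$. Then $\mathbb EZZ'=t$ and $\mathbb EZ'\psi(Z)=\mathbb EZ\psi(Z')=t\,\mathbb EZ\psi(Z)$. The bivariate Berry–Esseen bound for rectangles and the Hermite expansion of the odd function $\psi$ give $\mathbb E\psi(Z)\psi(Z')=t+O(t^3+n^{-1/2})$. Hence
$$\mathbb E\omega(Z)\omega(Z')=O(t^3+n^{-1/2}).$$
The left side is the sum of the weights of $\omega(Z)$ multiplied by $t^{|S|}$, so it is at least $t$ times the linear weight. Taking $t=n^{-1/6}$ proves the second claim.

The signs and magnitudes of a column are independent. Thus $T$ preserves the decomposition of $L^2$ according to the characters $\chi_S$ of the signs. On the component $S$ it has kernel $\hat R_S(|x|\circ|y|)$, whose squared Hilbert–Schmidt norm is $W_S$. Therefore $\|T\|^2\le\max_SW_S$.

We have $W_\emptyset=0$ and $\sum_SW_S=O(1)$. Also $W_S$ is invariant under permutations of the machines and within machines. There are three cases.

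*Case 1: $|S|=1$.* The linear weight of $r_0$ equals that of $\omega(Z)$. So $NW_S\le Cn^{-1/3}+2\mathbb E(r-r_0)^2\le CN^{-c}$.

*Case 2: $|S|\ge2$ and $|S\cap\mathcal I_j|\le n/2$ for all $j$.* If $S$ meets one machine, its orbit has at least $m\binom n2$ elements. If it meets $b\ge2$ machines, its orbit has at least $\binom mbn^b\ge mn^2$ elements. Hence $W_S\le C/(Nn)$.

*Case 3: $S'=S\cap\mathcal I_j$ has more than $n/2$ elements for some $j$.* With independent uniform signs,
$$W_S=\mathbb E\{\chi_SR(u)R(\chi\circ u)\}.$$
The product $R(u)R(\chi\circ u)$ depends on the variables indexed by $S'$ only through $w=\sum_{S'}(u_i,\chi_iu_i,u_i^2)$. By Cauchy–Schwarz,
$$W_S\le\|R\|_4^2\,\big\{\mathbb E|\mathbb E(\chi_{S'}\mid w)|\big\}^{1/2}=\|R\|_4^2\,\|\mu^{*|S'|}\|_{TV}^{1/2}.$$
Here $\mu=(\mu_+-\mu_-)/2$, the measure $\mu_\pm$ is the law of $(u_1,\pm u_1,u_1^2)$, and $\|\cdot\|_{TV}$ is total absolute mass.

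The law $\pi=(\mu_+*\mu_-)^{*2}$ has a density on $\mathbb R^3$, since the map defining it has full rank almost everywhere. By Prokhorov's central limit theorem in total variation, $\pi^{*b}*\mu_+$ and $\pi^{*b}*\mu_-$ are not mutually singular for some fixed $b$. They occur with opposite signs in the binomial expansion of $\mu^{*(4b+1)}$, so $\|\mu^{*(4b+1)}\|_{TV}<1$. Submultiplicativity gives $W_S\le Ce^{-cn}$. ∎

**Lemma 4.** *Let $\zeta=(r(x_l,y))_{l<k}$ with $k\le p$. Uniformly in $k$, the norm*
$$\big\|\mathbb E_y(y,\zeta)(y,\zeta)^\top-\operatorname{diag}(I_N,\tau I_{k-1})\big\|$$
*is small.*

*Proof.* Put $f_l=r(x_l,\cdot)$ and $b_l=\mathbb E_y\{yf_l(y)\}$. Let $\mathcal G$ be the Gram matrix of the $f_l$ in $L^2$. We must bound $\sum_lb_lb_l^\top$ and $\mathcal G-\tau I$.

Replacing $r$ by $r_0$ changes $\mathcal G_{ll'}$ and $|b_l|$ by small amounts, by the Cauchy–Schwarz and Bessel inequalities. For $r_0$, both $\mathcal G_{ll'}$ and $|b_l|^2$ are averages of $m$ i.i.d. terms with bounded moments, one term per machine. The mean of $\mathcal G_{ll'}$ is $\mathbb E\omega(Z_1)^2$ if $l=l'$, and zero otherwise. The mean of $|b_l|^2$ is at most the linear weight of $\omega(Z_1)$, by Cauchy–Schwarz in the magnitudes of $y$. By Lemma 3, $|b_l|$ and all entries of $\mathcal G-\tau I$ are small.

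For independent positive semidefinite $d\times d$ matrices $B_i$, Chen, Gittens and Tropp (2012, Theorem A.1) give
$$\Big\|\,\big\|\sum B_i\big\|\,\Big\|_s\le2\Big\|\sum\mathbb EB_i\Big\|+C_s\log(2d)\,\big\|\max_i\|B_i\|\big\|_s.\tag{S5}$$
Since $\|\mathbb Eb_lb_l^\top\|\le\|T\|^2$ and $p\|T\|^2\le CN^{-c}$, the norm of $\sum b_lb_l^\top$ is small.

For the off-diagonal part $\mathcal G'$ of $\mathcal G$ we use decoupling, as Kaushik et al. (2025) do for kernel matrices. The matrix $\mathcal G'$ is four times the average, over subsets $I\subset[k-1]$, of its $I\times I^c$ block padded with zeros.

Fix $I$, and let $v_l=(\mathcal G_{il})_{i\in I}$ for $l\notin I$. Given $x_l$, the quantity $|v_l|^2$ is a sum of independent nonnegative terms with total mean at most $p\|T\|^2\mathcal G_{ll}$. The largest term is small, so $|v_l|^2$ is small by (S5) with $d=1$.

Given $(x_i)_{i\in I}$, the $v_l$ are independent, with second moment matrices at most $\|T\|^2\mathcal G_{II}$. Apply (S5) to $\sum v_lv_l^\top$, and use $\|\mathcal G_{II}\|\le\max_l\mathcal G_{ll}+\|\mathcal G'\|$. The $L^{2s}$ norm $a$ of $\|\mathcal G'\|$ then satisfies $a^2\le C_sN^{-c}(1+a)$. Hence $\|\mathcal G'\|$ is small. ∎

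### S.3 Replacing one row

Let $d=O(N)$ and $\eta=N^{-c}$, and let $\Gamma$ be a $d\times d$ matrix with $(c/d)I\preceq\Gamma\preceq(C/d)I$. Call a random vector $\xi\in\mathbb R^d$ *$\Gamma$-regular* if:

- (R1) $(1-\eta)\Gamma\preceq\mathbb E\xi\xi^\top\preceq(1+\eta)\Gamma$;
- (R2) $\mathbb P\big(\big||P\xi|^2-\operatorname{tr}P\Gamma\big|>\eta\big)$ is negligible, uniformly over fixed orthogonal projections $P$;
- (R3) for each $L$, $\mathbb EN^{L|\xi|}$ is bounded by a power of $N$.

Chafaï and Tikhomirov (2018) use a related projection condition for sample covariance matrices. For a fixed symmetric $d\times d$ matrix $B$, put
$$J(\xi)=\operatorname{tr}\exp\left\{\beta\begin{pmatrix}B&\xi\\ \xi^\top&0\end{pmatrix}\right\}-Z_B,\qquad Z_B=1+\operatorname{tr}e^{\beta B}.$$

**Lemma 5.** *We have $J\ge0$ for $\beta>0$. If $\xi,\xi'$ are $\Gamma$-regular and $L$ is fixed, there is $c'>0$ such that, for large $N$ and uniformly in $B$ and $1\le\beta\le L\log N$,*
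$$\mathbb EJ(\xi)\le(1+N^{-c'})\,\mathbb EJ(\xi')+N^{-10}Z_B .$$

*Proof.* The plan is to show that $J$ is, up to a small relative error, a nonnegative constant plus a nonnegative quadratic form.

*A positive expansion.* Let $Q(t)=\xi^\top e^{tB}\xi$ and $h(t)=\int_0^tQ$. Let $*$ denote convolution on $[0,\infty)$. By the Schur complement formula, the Laplace transform of $J$ in $\beta$ is $\partial_z\log\{1-\xi^\top(z-B)^{-1}\xi/z\}$ for large $z$. Expanding the logarithm gives
$$J(\xi)=\beta\sum_{b\ge1}\frac{h^{*b}(\beta)}b\ge0.\tag{S6}$$
With $\lambda_+=\max(\lambda_{\max}(B),0)$ we have $h(t)\le|\xi|^2te^{t\lambda_+}$. So the $b$th term of (S6) is at most $2Z_B(\beta|\xi|)^{2b}/(2b)!$, and $J(\xi)\le e^{\beta|\xi|}Z_B$.

*Splitting the spectrum.* Let $P_x$ be the spectral projection of $B$ on $[x,\infty)$. Then
$$Q(t)=\int_{\mathbb R}te^{tx}|P_x\xi|^2\,dx\qquad(t>0).$$
Let $\lambda_*$ be the $\lceil\sqrt\eta\,d\rceil$th largest eigenvalue of $B$. Write $Q=Q_1+Q_2$ and $h=h_1+h_2$ for the contributions of $x\le\lambda_*$ and $x>\lambda_*$. Define $\bar h_1$ like $h_1$, with $\operatorname{tr}P_x\Gamma$ in place of $|P_x\xi|^2$.

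Let $\mathcal E$ be the event that $\big||P_x\xi|^2-\operatorname{tr}P_x\Gamma\big|\le\eta$ for all $x$. There are at most $d+1$ distinct projections, so $\mathcal E$ holds w.o.p. The rank of $P_x$ is at least $\sqrt\eta\,d$ for $x\le\lambda_*$, and less than $\sqrt\eta\,d$ for $x>\lambda_*$. Thus, on $\mathcal E$,
$$|\xi|\le C,\qquad h_1=(1+O(\sqrt\eta))\bar h_1,\qquad|P_x\xi|^2\le C\sqrt\eta\quad(x>\lambda_*).$$

*The top of the spectrum enters only linearly.* On $\mathcal E$ we have $Q_2(t)=\int(e^{t\lambda}-e^{t\lambda_*})\,d\vartheta(\lambda)$, where $\vartheta$ is a positive measure on $(\lambda_*,\infty)$ of mass at most $C\sqrt\eta$. The integrand increases in $\lambda$, and
$$(e^{s\lambda}-e^{s\lambda_*})(e^{t\lambda}-e^{t\lambda_*})\le e^{(s+t)\lambda}-e^{(s+t)\lambda_*}.$$
Chebyshev's association inequality therefore gives $Q_2(s)Q_2(t)\le C\sqrt\eta\,Q_2(s+t)$. Since $h_2$ is nondecreasing, it follows that
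$$h_2*h_2\le C\beta^2\sqrt\eta\;h_2\quad\text{on }[0,\beta].\tag{S7}$$

Put $b_0=\lceil\log^2N\rceil$. On $\mathcal E$, the terms of (S6) with $b>b_0$ sum to a negligible multiple of $Z_B$. Expand $(h_1+h_2)^{*b}$ for $b\le b_0$. For $i\geq1$, the coefficient of $h_1^{*a}*h_2^{*i}$ is $\binom{a+i}i/(a+i)$. It equals $1$ for $i=1$ and is at most $b_0^{i-1}$ in general. By (S7), the terms with $i\ge2$ total at most $Cb_0\beta^2\sqrt\eta$ times those with $i=1$.

Hence on $\mathcal E$, up to a negligible multiple of $Z_B$,
$$J(\xi)=(1+O(N^{-c'}))\Lambda(\xi),\qquad \Lambda(\xi)=\beta\sum_{b=1}^{b_0}\frac{\bar h_1^{*b}(\beta)}b+\beta\sum_{a=0}^{b_0-1}(\bar h_1^{*a}*h_2)(\beta).$$

*Taking expectations.* We have $\Lambda(\xi)=\Lambda_0+\xi^\top\Lambda_1\xi$, where $\Lambda_0\ge0$ and $\Lambda_1\succeq0$ depend only on $B,\Gamma,\beta,N$. The bound used after (S6) gives $\Lambda(\xi)\le N^C(1+|\xi|^2)Z_B$. By (R3) and Cauchy–Schwarz, the event $\mathcal E^c$ contributes a negligible multiple of $Z_B$ to both $\mathbb EJ$ and $\mathbb E\Lambda$.

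By (R1), up to such a multiple,
$$\mathbb EJ(\xi)=(1+O(N^{-c'}))(\Lambda_0+\operatorname{tr}\Lambda_1\Gamma).$$
The same formula holds for $\xi'$. Decreasing $c'$ finishes the proof. ∎

### S.4 Proof of Theorem 2

**Step 1: interpolation.** Let $\zeta_k=(r(x_l,x_k))_{l<k}$, and define $\zeta^0_k$ likewise with $r_0$. Given $x_k$, the coordinates of $\zeta_k$ are i.i.d. Their second moment differs from $\tau$ by a small amount, by the proof of Lemma 4. Rosenthal's inequality thus gives $|\zeta_k|^2\le(\tau+1)p$ w.o.p.

Let $\tilde\zeta_k$ equal $\zeta_k$ on this event and zero otherwise. Then $\delta_k=|\tilde\zeta_k-\zeta_k^0|/\sqrt p$ is small, and Lemma 4 also holds for $\tilde\zeta_k$. By Markov's inequality there is an event $\mathcal A_k\in\sigma(x_1,\dots,x_{k-1})$, holding w.o.p., on which the conditional law of $x_k$ has the following properties, uniformly:

- the second moment matrix of $(x_k,\tilde\zeta_k)$ is within $N^{-c}$ of $\operatorname{diag}(I,\tau I)$ in norm;
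- $\mathbb E\delta_k^2\le N^{-c}$, and $\mathbb P(\delta_k>N^{-c})$ is negligible.

Put $\ell=\lceil p/\log N\rceil$ and $q=p+\ell$. Take independent standard Gaussian vectors $x_1',\dots,x_q'\in\mathbb R^N$ and standard Gaussian variables $G_{ll'}$, $l<l'$. For $0\le k\le p$, let $y_l=x_l$ if $l\le k$ and $y_l=x_l'$ otherwise. Define a symmetric $q\times q$ matrix $A_k$ with zero diagonal by setting, for $l<l'$,
$$\sqrt p\,(A_k)_{ll'}=\frac{\langle y_l,y_{l'}\rangle}{\sqrt N}+\begin{cases}\tilde\zeta_{l'}(l)&\text{if }l'\le k\text{ and }\mathcal A_{l'}\text{ holds},\\ \sqrt\tau\,G_{ll'}&\text{otherwise.}\end{cases}$$
W.o.p., $A$ is a principal submatrix of $A_p$.

By Vershynin (2018, Theorem 4.6.1), the inner-product part of $A_k$ has norm at most $C(1+t/p)$ with probability at least $1-2e^{-t}$. Bound the remaining part by its Frobenius norm, or by the usual Gaussian bound when $k=0$. For $1\le\beta=O(\log N)$ this gives
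$$\mathbb Ee^{2\beta\|A_k\|}\le e^{C\beta\sqrt p},\qquad\mathbb Ee^{2\beta\|A_0\|}\le N^C.\tag{S8}$$

**Step 2: the exchanged rows are regular.** Deleting row and column $k$ from $A_k$ and from $A_{k-1}$ gives the same matrix $B$. Call the deleted off-diagonal vectors $\xi$ and $\xi'$.

Let $Y$ have columns $y_l$, $l\ne k$, and let $Y_j$ consist of its rows in $\mathcal I_j$. The event
$$\mathcal H_k=\{\|Y\|\le C\sqrt N,\ \max_j\|Y_j\|_F^2\le Cnp\}$$
fails with probability at most $e^{-cp}$. Condition on all variables not carrying the index $k$, and assume $\mathcal H_k$. We claim that $\xi$ and $\xi'$ are $\Gamma$-regular for
$$\Gamma=(Y^\top Y/N+\tau I)/p .$$

Consider $\xi$ on $\mathcal A_k$. Property (R1) follows from the definition of $\mathcal A_k$. Property (R3) holds because $\xi$ is a bounded vector plus a sub-Gaussian vector with constant $O(p^{-1/2})$.

For (R2), let $\xi_0$ be $\xi$ with $\zeta_k^0$ in place of $\tilde\zeta_k$, so that $|\xi-\xi_0|=\delta_k$. Write each $G_{kl}$ as a normalized sum of $m$ independent Gaussians. Then $\xi_0=\sum_{j=1}^mv_j$, with one independent centered vector per machine. The bound on $\|Y_j\|_F$ and $|\omega(z)|\le g_K+|z|$ give $\||v_j|\|_s\le C_sm^{-1/2}$. Also $\|\operatorname{Cov}\xi_0\|\le C/p+2\mathbb E\delta_k^2\le CN^{-c}$.

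For a projection $P$,
$$|P\xi_0|^2=\sum_j|Pv_j|^2+4\operatorname*{Ave}_{I\subset[m]}\Big\langle P\sum_{j\in I}v_j,\sum_{j\notin I}v_j\Big\rangle .$$
After centering, the first sum has $L^s$ norm $O(m^{-1/2})$. For each inner product, apply Rosenthal's inequality given $(v_j)_{j\in I}$. Since $\sum_Iv_j$ has bounded moments, the $L^s$ norm is at most $C_s(\|\operatorname{Cov}\xi_0\|^{1/2}+m^{1/s-1/2})$.

Taking $s\geq4$ shows that $|P\xi_0|^2-\mathbb E|P\xi_0|^2$ is small. Together with (R1) and the bounds on $\delta_k$, this proves (R2). The same argument, with $\delta_k=0$, applies to $\xi'$ and to $\xi$ on $\mathcal A_k^c$.

**Step 3: the Gaussian model.** Let $X'=(x_1',\dots,x_q')$. Up to a diagonal matrix that is $o(1)$ w.o.p., $A_0$ is the sum of $(X'^\top X'-NI)/\sqrt{Np}$ and an independent GOE matrix with off-diagonal variance $\tau/p$.

The first summand has a limiting law with $R$-transform $z/(1-\sqrt\gamma z)$. This is the Marchenko–Pastur theorem for $\gamma>0$, and is due to Bai and Yin (1988) for $\gamma=0$. The second has $R$-transform $\tau z$. Almost surely, the eigenvalues of each eventually lie in any neighbourhood of its limiting support (Davidson and Szarek, 2001).

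For two independent symmetric matrices with these properties, one of them orthogonally invariant, the spectral law of the sum converges to the free convolution, and its eigenvalues eventually lie in any neighbourhood of the support (Collins and Male, 2014). Here that convolution is $\nu_\gamma$.

To locate its endpoints, put $\mathcal K(z)=1/z+z/(1-\sqrt\gamma z)+\tau z$. The function
$$z^2\mathcal K'(z)=-1+\{z/(1-\sqrt\gamma z)\}^2+\tau z^2$$
increases from $-1$ to $\infty$ on $(0,\gamma^{-1/2})$. So the inverse of $\mathcal K$ near zero continues as a real analytic function to $(e_+,\infty)$, and its derivative is unbounded at $e_+$. By Stieltjes inversion, the support ends at $e_+$. Negative $z$ gives $-e_-$ in the same way.

Finally, on $\{\|X'\|\le C\sqrt N\}$, the eigenvalue $\lambda_{\max}(A_0)$ is an $O(p^{-1/2})$-Lipschitz function of the Gaussian variables. Hence $\lambda_{\max}(A_0)\le e_++\epsilon$ w.o.p. for each $\epsilon>0$. With (S8), this gives
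$$\mathbb E\operatorname{tr}e^{\beta A_0}\le2q\,e^{\beta(e_++\epsilon)}\qquad\text{for }1\le\beta=O(\log N).\tag{S9}$$

**Step 4: the bulk.** Fix $z$ with $\operatorname{Im}z>0$. Then
$$\operatorname{tr}(A_k-z)^{-1}-\operatorname{tr}(B-z)^{-1}=-\frac{1+\xi^\top(B-z)^{-2}\xi}{z+\xi^\top(B-z)^{-1}\xi}.$$
This has modulus at most $1/\operatorname{Im}z$, and the denominator has imaginary part at least $\operatorname{Im}z$.

For $f(x)=(x-z)^{-1}$ or $(x-z)^{-2}$, we have $\xi^\top f(B)\xi=\int f'(x)|P_x\xi|^2dx$. By (R2), this equals $\operatorname{tr}f(B)\Gamma+O(\eta)$ w.o.p. The same is true of $\xi'$. So each of the $p$ exchanges alters the expected trace of the resolvent by $O(\eta)$, and the expected spectral law of $A_p$ converges to $\nu_\gamma$.

By interlacing, the same holds for $A$. Changing one column $x_k$ alters $p^{-1}\operatorname{tr}(A-z)^{-1}$ by $O(1/p)$. The bounded differences inequality now gives convergence in probability.

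**Step 5: the edges.** Put $\Xi_k(\beta)=\mathbb E\operatorname{tr}e^{\beta A_k}$. Since $\operatorname{tr}A_k=0$, this function is convex, nondecreasing and at least $1$ on $\beta\ge0$. Apply Lemma 5 conditionally on $\mathcal H_k$, and use (S8) and Cauchy–Schwarz on $\mathcal H_k^c$. This gives
$$\Xi_k(\beta)\le\Xi_{k-1}(\beta)+N^{-c'}\mathbb EJ(\xi')+2N^{-10}\,\Xi_{k-1}(\beta).$$

To bound $\mathbb EJ(\xi')$, let $A^{(i)}$ be $A_{k-1}$ with row and column $i$ set to zero. Since $J\ge0$ and the trace exponential is convex,
$$0\le\operatorname{tr}e^{\beta A_{k-1}}-\operatorname{tr}e^{\beta A^{(i)}}\le\beta\operatorname{tr}\{(A_{k-1}-A^{(i)})e^{\beta A_{k-1}}\}.$$
We have $\sum_i(A_{k-1}-A^{(i)})=2A_{k-1}$. The indices $k,\dots,q$ of $A_{k-1}$ are exchangeable, and there are more than $\ell$ of them. Therefore $\mathbb EJ(\xi')\le(2\beta/\ell)\,\Xi_{k-1}'(\beta)$. Convexity in $\beta$ yields
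$$\Xi_k(\beta)\le(1+2N^{-10})\,\Xi_{k-1}\big(\beta(1+2N^{-c'}/\ell)\big).$$

Since $p/\ell\le\log N$, iteration gives $\Xi_p(\beta)\le2\,\Xi_0(\beta(1+o(1)))$. Take $\beta=(3/\epsilon)\log N$. By (S9) and Markov's inequality,
$$\mathbb P\{\lambda_{\max}(A_p)>e_++2\epsilon\}\le4qN^{-3+o(1)}\to0.$$
Interlacing transfers this bound to $A$, and Step 4 gives the matching lower bound. Regularity is preserved under $\xi\mapsto-\xi$, so the same argument for $-A_k$ gives $\lambda_{\min}(A)\to-e_-$. ∎

### S.5 Proofs of the remaining results

*Proof of Corollary 2.* By Lemma 1,
$$\|M^\circ-I-\sqrt{p/N}\,A\|\prec N^{-1/2}+n^{-1}.\tag{S10}$$
Rescaling $\nu_\gamma$ gives the $R$-transform $1/(1-\gamma z)+\tau\gamma z$, which is that of the stated convolution. The smallest eigenvalue tends to $1-\sqrt\gamma\,e_-$, and the substitution $u=\sqrt\gamma z$ gives the displayed maximum. Multiplying the maximand by $u$ shows that the limit has the sign of $\gamma_K^*-\gamma$. ∎

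*Proof of Theorem 1.* First, $\|M^\circ-H\|\to0$ in probability. In case 1 this follows from Lemma 1 and the Frobenius norm. In case 2 we have $p/N\to0$, and it follows from Theorem 2 and (S10).

By Lemma 2 and (3), w.o.p. every attack and every $v$ satisfy
$$v^\top(M-M^\circ)v\ge-(1+o(1))\frac{g_K\alpha}{\sqrt n}\sum_{k,l}\sigma_{kl}|v_k||v_l|\ge-(\kappa+o(1))\,v^\top Hv .$$
Conversely, let $v$ attain the minimum in (3). Let all Byzantine machines report, in entry $(k,l)$, a very large value with the sign of $-v_kv_l$. By Lemma 2, $v^\top(M-M^\circ)v=-(\kappa+o(1))v^\top Hv$. ∎

*Proof of Corollary 1.* The case $\kappa<1$ is immediate from Theorem 1. Let $\kappa>1$, and consider attacks in which every Byzantine report is very large in absolute value.

If the signs are balanced in each entry, Lemma 2 gives $\|M-M^\circ\|=o(\alpha p/\sqrt n)=o(1)$, so $M$ is positive definite. Pass from this attack to the indefinite one above by flipping one sign at a time, together with its symmetric copy. By Lemma 2, each flip changes $M$ by $o(\alpha/\sqrt n)$ in norm. Hence some attack has $0<\lambda_{\min}(M)=o(\alpha/\sqrt n)$. Let $v$ be a corresponding unit eigenvector.

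Lemma 2 also applies to the coordinates of the gradient. Reporting the signs of $v$, or their opposites, gives two aggregated gradients whose inner products with $v$ differ by at least $c\alpha/\sqrt n$. For one of them,
$$|M^{-1}\hat{\mathbf g}|\ge|v^\top\hat{\mathbf g}|/\lambda_{\min}(M)\to\infty.\qquad∎$$

*Proof of Theorem 3.* For $\gamma=0$ we have $e_\pm=2\sqrt{D_K}$. Since $m\le n$ and $p\ge N^\delta$, the error in (S10) is $o(\rho_0)$. This proves the first claim.

By Lemma 2, every attack satisfies $\|M-M^\circ\|\le\|M-M^\circ\|_F\le(1+o(1))\rho_1$. This gives the upper bound.

Truthful reporting gives the lower bound $(1-o_p(1))\rho_0$. The attacks that push all entries up and all entries down produce two matrices at distance $(2+o(1))\rho_1$, as the all-ones vector shows. One of them is therefore at distance at least $(1-o(1))\rho_1$ from $I$. ∎
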